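# Covariate-Free Priors and the Price of Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In binary regression the covariates are ancillary, and a prior on the regression function is usually chosen without reference to their law. We show that this can make every Bayes rule suboptimal for prediction, in the worst case over that law. The lower bound holds for all such priors, even if they depend on the sample size $N$ or live outside the model. It also holds for the Gibbs estimators whose inverse temperature lies between $(\log N)^{-2}$ and a constant.

For a suitable family of finite context models of dimension $d$, with $N$ a large fixed power of $d$, the best such Bayes rule has Kullback-Leibler risk of order $d\log N/N$. This is the rate of twice-universal coding, whereas $d/N$ is attainable. For bounded $k$-sparse logistic regression, with $(k\log N)^{24}\le p\le N$ covariates and $k\ge2$ at most a small power of $N$, the corresponding rates are $k\log N/N$ and $k\log p/N$. In both cases the gap is closed by letting the prior depend on the law of the covariates, or by raising the inverse temperature to $\log N$.

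*AMS subject classifications.* Primary 62C10, 62C20; secondary 62B10, 62G08.

*Key words and phrases.* Gibbs estimator, double mixture, ancillarity, mean Kullback risk, decision trees, sparse regression.

## 1. Introduction

Suppose that a binary label is to be predicted from a covariate, and that the regression function belongs to one of $K$ models of dimension $d$. A mixture over the models and their parameters, such as the context tree weighting code [18], has redundancy of order

$$\frac{d\log N+\log K}{N}\tag{1.1}$$

per label. The redundancy is an average of the risks at the sample sizes up to $N$ (Barron [3]). A statistician is concerned with the last of these risks only, and can aim at

$$\frac{d+\log K}{N}.\tag{1.2}$$

For finite context models, Catoni [5] reaches (1.2) by splitting the sample.

Vert [16] asked how a mixture should be modified in order to pass from coding to inference without a split. His estimator tempers the likelihood, and it multiplies the prior weight of each model by $\prod_s n_s^{1/2}$, where $n_s$ counts the covariates in context $s$. The prior therefore depends on an ancillary statistic. It is natural to ask whether a better choice of prior would make this unnecessary.

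We prove that it would not. On some families of finite context models, *no* prior chosen independently of the covariates improves on the order of (1.1), at any inverse temperature between $(\log N)^{-2}$ and a constant. The same happens in sparse logistic regression. For a step function with two unknown change points, the loss is a power of $N$. All three results come from one theorem, which bounds the risk on an i.i.d. sample from below by a complexity of sequential type.

Earlier negative results are of a different kind.

- Yang [19] showed that Bayesian model averaging with fixed positive weights on nested models is not minimax-rate optimal. Van Erven, Grünwald and de Rooij [7] analysed the underlying catch-up phenomenon. These works concern particular priors, which leaves open the use of weights depending on $N$, of continuous shrinkage, or of priors outside the models.
- Robins and Ritov [14], whose work is the closest in spirit, showed that a Bayesian who ignores ancillary sampling probabilities cannot estimate a certain mean uniformly consistently; see also [13]. In their model the regression function itself cannot be estimated. Here it can, and the loss is the one for which the Bayes predictive law is designed.
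- Livni and Moran [11] showed that PAC-Bayesian bounds cannot certify the learning of thresholds. We bound the actual risk, and we cover smooth parametric models.

On the positive side, Ryabko [15] proved that Bayes mixtures attain the minimax asymptotic average loss over any class of finite-alphabet processes. In sparse regression, Gibbs estimators with covariate-free priors have guarantees containing $\log N$ (for instance [1]), while priors built from the design matrix give sharp rates [8]. To our knowledge, it was not known whether this difference is necessary.

Section 2 fixes the framework and section 3 states the lower bound. Section 4 gives the upper bounds to which it is compared, and section 5 treats the three examples. The main proof occupies section 6.

## 2. Notations and framework

We observe $N$ independent copies of $(X,Y)\in\mathcal X\times\{0,1\}$. The covariate $X$ has law $Q$, called the *design*, and $\mathbf P(Y=1\mid X)=f(X)$. We write $f(1|x)=f(x)$ and $f(0|x)=1-f(x)$, and $\|\cdot\|_Q$ is the norm of $L^2(Q)$. The letter $C$ denotes an absolute constant and $C_B$ a constant depending only on $B$. Both may change from line to line.

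### 2.1. Models

Let $\varphi(t)=1/(1+e^{-t})$.

**Definition 1.** *A model of dimension $d$ is a set of functions $\varphi\circ h$, where $h$ ranges over a subset of a $d$-dimensional vector space of measurable functions.*

A finite context model in the sense of [16] consists of the functions that are constant on the cells of a partition of $\mathcal X$ into $d$ contexts. With values in $(0,1)$, it is a model of dimension $d$.

### 2.2. Problem

A *prior* $\Pi$ is the law of a jointly measurable random function $g:\mathcal X\to(0,1)$. The Gibbs posterior and the Gibbs estimator at inverse temperature $\beta>0$ are

$$\rho(dg)\propto\prod_{i=1}^N g(Y_i|X_i)^\beta\,\Pi(dg),\qquad \hat p(x)=\langle g(x)\rangle ,$$

where brackets denote integration under the posterior. The Bayes rule is the case $\beta=1$. With $\mathrm{kl}$ the divergence between Bernoulli laws, the risk is

$$R_N(f,Q;\Pi,\beta)=\mathbf E\int \mathrm{kl}\big(f(x),\hat p(x)\big)\,Q(dx).$$

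For a class $\mathcal F$ of regression functions we compare

$$\mathcal R_N^\beta(\mathcal F)=\inf_\Pi\ \sup_Q\ \sup_{f\in\mathcal F}R_N(f,Q;\Pi,\beta),\qquad
\mathcal R_N^{\rm des}(\mathcal F)=\sup_Q\ \inf_\Pi\ \sup_{f\in\mathcal F}R_N(f,Q;\Pi,1).$$

In the first quantity the prior may depend on $\mathcal F$, $N$ and $\beta$, and need not be supported by $\mathcal F$. A Bayesian who also models the design, with $Q$ and $f$ independent a priori, falls under this case. In the second quantity the prior may depend on $Q$ as well.

## 3. The lower bound

The relevant complexity is a variant of the mistake trees of online learning [10, 12]. As in [2], the margin may change from node to node.

**Definition 2.** *The class $\mathcal F$ contains a forest of $M$ trees of depth $T$ and resolution $\gamma$ if there exist:*

- *disjoint finite sets $A_1,\dots,A_M\subset\mathcal X$, a further point $*$, and a function $v\in\mathcal F$ with $v(*)=1/2$;*
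- *for each $m$ and each binary word $w$ of length less than $T$, a point $x_m(w)\in A_m$ and a margin $\gamma_m(w)\in[\gamma,1]$;*
- *for each $m$ and each $\sigma\in\{0,1\}^T$, a function $f_{m,\sigma}\in\mathcal F$.*

*On $\mathcal X'=\{*\}\cup A_1\cup\dots\cup A_M$, all these functions must take values in $[1/3,2/3]$, and $f_{m,\sigma}=v$ on $\mathcal X'\setminus A_m$. Moreover:*

1. *the points $x_m(w)$ attached to the $T$ proper prefixes $w$ of any $\sigma$ are distinct;*
2. *$|f_{m,\sigma}-v|\le\gamma_m(w)/8$ at $x_m(w)$, when $w$ is a proper prefix of $\sigma$;*
3. *$|f_{m,\sigma}-f_{m,\tau}|\ge\gamma_m(w)/30$ at $x_m(w)$, when $w$ is the longest common prefix of $\sigma\ne\tau$.*

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\mathcal F$ contain a forest of $M$ trees of depth $T$ and resolution $\gamma$. Let $\beta>0$, and put*

$$B=\max(1,\beta),\qquad H=\max(T,\,1/\beta,\,\log N).$$

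*If*

$$T\ge CB^6,\qquad M\ge H^{11},\qquad (H/\gamma)^{560B}\le N,\tag{3.3}$$

*then*

$$\mathcal R_N^\beta(\mathcal F)\ge\frac{T}{C\,B^4N}.$$

*The same bound holds for the quadratic risk $\mathbf E\|\hat p-f\|_Q^2$.*

The proof is given in section 6. No attempt has been made to optimize the exponents.

**Remark 1.** Because the margins may decrease geometrically, one real parameter can supply a depth of order $\log N$, one level for each of its digits. This is how the coding rate enters.

**Remark 2.** The unfavorable designs sit on the path to $\sigma$, with a number of observations at $x_m(w)$ proportional to $\gamma_m(w)^{-2}$. Such a design spells out $\sigma$, but the prior cannot use this, and for most $\sigma$ it gives exponentially small mass to the vicinity of $f_{m,\sigma}$. On the other hand, accuracy at $v$ on all the trees together forces something close to an atom at $v$ on most of them. The labels are too few to overcome this imbalance.

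**Remark 3.** Priors that allow the values $0$ and $1$ are covered, provided the posterior is defined for every sample from $\mathcal X'$. Indeed there are finitely many such samples, and one can replace $g$ by $\epsilon+(1-2\epsilon)g$ and let $\epsilon\to0$.

## 4. The coding rate and the inference rate

The upper bounds use standard tools: uniform priors on nets, as in [9], and localized empirical processes.

**Lemma 1.** *Let $G$ be a finite set of functions with values in $[1/4,3/4]$, contained in the union of $K$ models of dimension at most $d$, with $d\ge1$. Let $\Pi$ be uniform on $G$. For every $Q$, every $\beta>0$ and every $f$ with values in $[1/4,3/4]$,*

$$N R_N(f,Q;\Pi,\beta)\le C\Big(d+\log K+N\min_{g\in G}\|g-f\|_Q^2\Big)+\frac{12}\beta\log\sum_{g\in G}e^{-\beta N\|g-f\|_Q^2/2}.$$

*Proof.* Let $h_g=\log\big(f(y|x)/g(y|x)\big)$ and $S_g=\sum_ih_g(X_i,Y_i)$. Then $|h_g|\le4|g-f|$ and

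$$2\|g-f\|_Q^2\le\mathbf Eh_g\le6\|g-f\|_Q^2 .$$

We use the following case of [4, Theorem 3.3]. Suppose that a uniformly bounded class satisfies $\mathbf Eh^2\le V(h)\le C\,\mathbf Eh$ for some functional $V$. Suppose also that the Rademacher average of $\{h:V(h)\le r\}$ is at most $C\sqrt{rd/N}$ for all $r>0$. Then, with probability at least $1-e^{-t}$, every $h$ in the class satisfies

$$N\,\mathbf Eh\le2\sum_ih(X_i,Y_i)+C(d+t).$$

Within one model, take $V(h_g)=16\|g-f\|^2_Q$. The function $h_g$ is a 1-Lipschitz function of $\varphi^{-1}(g)-\varphi^{-1}(f)$. This difference lies in a space of dimension at most $d+1$ and has norm at most $C\|g-f\|_Q$. The Rademacher condition follows by contraction and the Cauchy-Schwarz inequality. A union bound over the models shows that $Z=\max_g\big(N\|g-f\|_Q^2-S_g\big)$ satisfies $\mathbf EZ\le C(d+\log K)$.

Let $g_0\in G$ be closest to $f$, and let $\mathrm{Ent}(\rho)$ be the Shannon entropy of $\rho$. The Gibbs variational principle, applied twice, gives

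$$\beta\langle S_g\rangle\le\beta S_{g_0}+\mathrm{Ent}(\rho),\qquad
\mathrm{Ent}(\rho)\le\frac{\beta N}2\langle\|g-f\|_Q^2\rangle+\log\sum_ge^{-\beta N\|g-f\|_Q^2/2}.$$

Hence

$$\frac N2\langle\|g-f\|_Q^2\rangle\le Z+S_{g_0}+\frac1\beta\log\sum_ge^{-\beta N\|g-f\|_Q^2/2}.$$

Take expectations and use $\mathrm{kl}(f,\hat p)\le6\langle(g-f)^2\rangle$. □

**Theorem 2.** *Let $\mathcal F$ take values in $[1/4,3/4]$ and be contained in the union of $K$ models of dimension at most $d$, with $d\ge1$. Then*

$$\mathcal R_N^{\rm des}(\mathcal F)\le C\,\frac{d+\log K}N .$$

*If moreover $N\ge2$ and $\mathcal F$ has an $N^{-1/2}$-net in the supremum norm made of at most $K(CN)^d$ of its elements, then for every $\beta\ge1$,*

$$\mathcal R_N^\beta(\mathcal F)\le\frac CN\Big(d+\log K+\frac{d\log N}\beta\Big).\tag{4.4}$$

*Proof.* For (4.4), apply lemma 1 to the net and bound the sum by $|G|$.

For the first claim, let $G$ be a maximal $\epsilon$-separated subset of $\mathcal F$ in $L^2(Q)$, with $\epsilon^2=d/N$. The map $\varphi^{-1}$ is bi-Lipschitz on $[1/4,3/4]$. By a volume comparison, a ball of radius $j\epsilon$ therefore contains at most $K(Cj)^d$ points of $G$. At $\beta=1$ the sum in lemma 1 is at most

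$$K\sum_{j\ge1}\big(Cj\,e^{-(j-1)^2/2}\big)^d\le KC^d.\qquad□$$

Thus a covariate-free prior gives the coding rate (1.1) at $\beta=1$. The inference rate (1.2) is obtained by adapting the prior to the design, or by taking $\beta\ge\log N$. The second device brings the estimator close to maximum likelihood, which agrees with the observation of [16, section 4] that models should be weighted by their maximal likelihood.

## 5. Three applications

Fix $B\ge1$. In this section $\beta$ is any number such that

$$(\log N)^{-2}\le\beta\le B.\tag{5.5}$$

For large $N$ this range contains the Bayes rule, as well as the inverse temperature of order $\sqrt{\log\log N}/\log N$ used in [16].

For a binary word $w$ put $t_w=\sum_{i\le|w|}(w_i-\frac12)3^{-i}\in[-\frac14,\frac14]$. If $w$ is a proper prefix of $\sigma$, then

$$0<|t_\sigma-t_w|\le3^{-|w|}/4 .$$

If $\sigma$ and $\tau$ first differ just after the prefix $w$, then

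$$|t_\sigma-t_\tau|\ge3^{-|w|}/6 .$$

On $[-\frac12,\frac12]$ we have $\frac13\le\varphi\le\frac23$ and $\frac15\le\varphi'\le\frac14$. These facts give conditions 1–3 of definition 2 in the first two examples.

### 5.1. Finite context models

A decision tree on $\{0,1\}^p$ queries one coordinate at each internal node. Its leaves are the contexts of a finite context model.

**Theorem 3.** *Let $d\ge C_B$ and $p\ge24\log_2d$. There is a family of $d^{22}+1$ decision trees on $\{0,1\}^p$, each with at most $d$ leaves, with the following property. Let $\mathcal F$ be the union of the corresponding models, with leaf values in $[1/4,3/4]$. For $d^{C_B}\le N\le e^d$ and $\beta$ as in (5.5),*

$$\mathcal R_N^\beta(\mathcal F)\ge\frac{d\log d}{C_BN},\qquad\text{while}\qquad
\mathcal R_N^{\rm des}(\mathcal F)+\mathcal R_N^{\log N}(\mathcal F)\le\frac{Cd}N .$$

*In particular, when $N$ is a fixed power of $d$ in this range, $\mathcal R_N^1(\mathcal F)$ is of exact order $d\log N/N$.*

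*Proof.* Let $M=d^{22}$ and $J=\lfloor\frac12\log_2d\rfloor$, and let $D$ be the power of two in $(d/4,d/2]$. Consider the triples $(m,s,w)$ with $0\le m\le M$, $1\le s\le D$ and $|w|<J$. Encode the three entries in separate groups of $\lceil\log_2(M+1)\rceil$, $\log_2D$ and $J$ coordinates.

Decision tree $0$ reads the code of $w$. Decision tree $m\ge1$ reads the first group bit by bit. At the first disagreement with the code of $m$ it goes on to read $w$, and if there is no disagreement it reads $s$. It has at most $\lceil\log_2(M+1)\rceil2^J+D\le d$ leaves.

Let $A_m$ be the set of triples with first entry $m$, let $*=(0,1,\emptyset)$, and let $v(m,s,w)=\varphi(t_w)$. Put $T=DJ$, and cut $\sigma\in\{0,1\}^T$ into words $\sigma^1,\dots,\sigma^D$ of length $J$. Define

$$f_{m,\sigma}(m,s,w)=\varphi(t_{\sigma^s}),$$

and $f_{m,\sigma}=v$ on the other triples. This function is realized by decision tree $m$, and $v$ by decision tree $0$.

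To the prefix $\sigma^1\cdots\sigma^{s-1}w$ attach the point $(m,s,w)$ and the margin $3^{-|w|}$. This is a forest with $1/\gamma\le3^J\le d$ and $H\le d^2$, so theorem 1 applies. The upper bounds follow from theorem 2, with a grid on the leaf values as the net. □

### 5.2. Sparse logistic regression

Let $\mathcal X$ be the unit ball of $\ell^1$ in $\mathbb R^p$. Let $\mathcal F$ consist of the functions $\varphi(\theta\cdot x)$, where $\theta\in[-1,1]^p$ has at most $k$ nonzero entries.

**Theorem 4.** *Let $N\ge C_B$, $2\le k\le N^{1/C_B}$ and $(k\log N)^{24}\le p\le N$. For $\beta$ as in (5.5),*

$$\mathcal R_N^\beta(\mathcal F)\ge\frac{k\log N}{C_BN},\qquad\text{while}\qquad
\mathcal R_N^{\rm des}(\mathcal F)+\mathcal R_N^{\log N}(\mathcal F)\le\frac{Ck\log p}N .$$

*Moreover $\mathcal R_N^1(\mathcal F)$ is of exact order $k\log N/N$.*

For example, with two active covariates among about $(2\log N)^{24}$, the best covariate-free Bayes rule has risk of order $\log N/N$, although $\log\log N/N$ is attainable.

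*Proof.* Let $D=k-1$, $J=\lfloor\log N/(2000B)\rfloor$ and $T=DJ$. Then $H\le k\log^2N$, and $M=\lceil H^{11}\rceil$ satisfies $Mk\le p$. Choose distinct basis vectors $e_{m,s}$ for $1\le m\le M$ and $0\le s\le D$.

Take $*=0$ and $v=1/2$. To the prefix $\sigma^1\cdots\sigma^{s-1}w$ attach the point $\frac12e_{m,s}-t_we_{m,0}$ and the margin $3^{-|w|}$. Let $f_{m,\sigma}$ have parameter

$$\theta=e_{m,0}+\sum_{s=1}^D2t_{\sigma^s}e_{m,s}.$$

Its value at the above point is $\varphi(t_{\sigma^s}-t_w)$, and it equals $1/2$ on the other trees. This is a forest with $\gamma\ge3^{-J}$, and (3.3) holds when $C_B$ is large enough. The upper bounds follow from theorem 2, with $d=k$, $K\le p^k$ and a grid on $\theta$. □

### 5.3. Unknown change points

Let $\mathcal X=[0,1]$, and let $\mathcal F$ consist of the functions $\frac12+\frac18\mathbf 1_I$, where $I$ is a possibly empty interval.

**Theorem 5.** *There is $c>0$, depending only on $B$, such that for $N\ge C_B$ and $\beta$ as in (5.5),*

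$$\mathcal R_N^\beta(\mathcal F)\ge\frac{N^{c}}N,\qquad\text{while}\qquad\mathcal R_N^{\rm des}(\mathcal F)\le\frac{C\log N}N .$$

*Proof.* Let $T=\lfloor N^{1/(560B)}\rfloor$, so that $H=T$ for large $N$. Take $*=0$, $v=1/2$, and $T^{11}$ disjoint intervals $[a_m,b_m]\subset(0,1]$. Let $x_m(w)$ be the midpoint of the dyadic subinterval of $[a_m,b_m]$ indexed by $w$, and let $f_{m,\sigma}$ correspond to $I=[a_m,x_m(\sigma)]$. This is a forest with all margins equal to $1$, and theorem 1 gives the lower bound.

For any $Q$, an $N^{-1/2}$-separated subset of $\mathcal F$ in $L^2(Q)$ has at most $CN^2$ elements. To see this, round the masses of the two half-lines whose difference is $I$ to multiples of $1/(4N)$. Apply lemma 1 to a maximal such subset $G$, with $d=1$ and $K=|G|$. □

## 6. Proof of theorem 1

We work on $\mathcal X'$ and keep only $M=\lceil H^{11}\rceil$ trees. By Pinsker's inequality it suffices to bound the quadratic risk. We first study one tree under Poisson sampling, and then return to samples of size exactly $N$.

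### 6.1. Accurate prediction forces posterior concentration

**Lemma 2.** *For any random variable $G$ with values in $(0,1)$,*

$$\frac{\mathbf E\,G^{1+\beta}}{\mathbf E\,G^\beta}\ge\mathbf EG+\frac\beta B\,\mathbf{Var}\,G,\qquad
\frac{\mathbf E\,G(1-G)^\beta}{\mathbf E(1-G)^\beta}\le\mathbf EG .$$

*Proof.* Note that $\beta/B=\min(\beta,1)$. The first ratio is nondecreasing in $\beta$, since its derivative is the covariance of $G$ and $\log G$ under the tilted law. We may therefore assume $\beta\le1$.

The function $z^\beta-\beta z$ is then nondecreasing on $(0,1)$, so $\mathbf{Cov}(G,G^\beta)\ge\beta\,\mathbf{Var}\,G$. Dividing by $\mathbf EG^\beta\le1$ gives the first claim. The second holds because $(1-z)^\beta$ is decreasing. □

Let $A$ be a finite set and $\mu$ a prior on $(0,1)^A$. Let $f:A\to[1/3,2/3]$, and let $\lambda:A\to[0,\infty)$ be nonzero at exactly $T$ points. In the *Poisson experiment* $(f,\lambda)$, the numbers $a_x$ of ones and $b_x$ of zeros observed at $x$ are independent Poisson variables with means $\lambda_xf(x)$ and $\lambda_x(1-f(x))$.

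The posterior is $\rho(dg)\propto e^{\beta\Lambda(g)}\mu(dg)$, where

$$\Lambda(g)=\sum_x\big[a_x\log g(x)+b_x\log(1-g(x))\big].$$

Write

$$\|u\|_\lambda^2=\sum_x\lambda_xu(x)^2,\qquad r_\mu(f,\lambda)=\mathbf E\|\hat p-f\|_\lambda^2 .$$

**Lemma 3.** *If $r=r_\mu(f,\lambda)\le T$, then*

$$\mathbf E\big\langle\|g-f\|_\lambda^2\big\rangle\le\frac{3B}\beta\sqrt{Tr}.$$

*Proof.* A Poisson variable $a$ of mean $\nu$ satisfies the Stein-Chen identity [6]

$$\nu\,\mathbf E[h(a+1)-h(a)]=\mathbf E[(a-\nu)h(a)].$$

Apply it to $a=a_x$ and $h=\hat p(x)-f(x)$. By lemma 2, one more label equal to $1$ at $x$ raises $\hat p(x)$ by at least $(\beta/B)\mathbf{Var}_\rho\,g(x)$. Since $\nu\ge\lambda_x/3$, the Cauchy-Schwarz inequality gives

$$\lambda_x\,\mathbf E\,\mathbf{Var}_\rho\,g(x)\le\frac{2B}\beta\sqrt{\lambda_x\,\mathbf E\big(\hat p(x)-f(x)\big)^2}.$$

The sum over the $T$ points is at most $(2B/\beta)\sqrt{Tr}$. It remains to add $r\le(B/\beta)\sqrt{Tr}$. □

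**Lemma 4.** *With probability at least $2/3$, the following holds for all $g$, with $u=g-f$:*

$$\Lambda(g)-\Lambda(f)\le\sqrt{18T}\,\|u\|_\lambda ,$$

*and, if $|u|\le1/6$ on the support of $\lambda$,*

$$\Lambda(g)-\Lambda(f)\ge-\sqrt{18T}\,\|u\|_\lambda-162\,T\max_x\lambda_xu(x)^2 .$$

*Proof.* The variable $\xi_x=a_x/f(x)-b_x/(1-f(x))$ is centered, with variance at most $9\lambda_x/2$. Hence

$$\Xi=\sum_{x:\lambda_x>0}\frac{\xi_x^2+a_x+b_x}{\lambda_x}$$

has mean at most $6T$, and $\Xi\le18T$ with probability at least $2/3$.

The inequality $\log(1+z)\le z$ gives $\Lambda(g)-\Lambda(f)\le\sum_x\xi_xu(x)$, and this sum has absolute value at most $\sqrt\Xi\,\|u\|_\lambda$. For $|z|\le1/2$ we have $\log(1+z)\ge z-z^2$. The lower bound thus has the additional term $-9\sum_x(a_x+b_x)u(x)^2\ge-9\,\Xi\max_x\lambda_xu(x)^2$. □

### 6.2. One tree

Fix a tree and drop its index $m$. Set

$$\kappa=\frac{10^{-5}}B,\qquad\delta=\frac\kappa\beta,\qquad\eta=\frac\kappa{BT},\qquad\varepsilon=\Big(\frac\kappa{10^6B}\Big)^2 .$$

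By (3.3), $1/T\le\delta\le H$.

For $\sigma\in\{0,1\}^T$, let $\lambda^\sigma$ equal $\delta/\gamma(w)^2$ at $x(w)$ for each proper prefix $w$ of $\sigma$, and vanish elsewhere. Let $L=\lceil2\log_2(H/\gamma)\rceil$, so that $L+1\le H$. Define

$$\lambda^{\sigma,i}=\min(\lambda^\sigma,\,2^i/T),\qquad0\le i\le L .$$

Then $\lambda^{\sigma,0}$ has total mass $1$, $\lambda^{\sigma,i}\le\lambda^{\sigma,i+1}\le2\lambda^{\sigma,i}$, and $\lambda^{\sigma,L}=\lambda^\sigma$. We write $\mathbf E_\sigma$ for the uniform average over $\sigma$.

**Lemma 5.** *No prior $\mu$ satisfies both*

$$\mathbf E_\sigma\sum_{i=0}^Lr_\mu(v,\lambda^{\sigma,i})\le H^{-8}\qquad\text{and}\qquad\mathbf E_\sigma\,r_\mu(f_\sigma,\lambda^\sigma)\le\varepsilon T.\tag{6.6}$$

*Proof.* Suppose that $\mu$ satisfies (6.6).

*Step 1: there is little prior mass near $f_\sigma$.* Let

$$V_\sigma=\big\{g:\|g-f_\sigma\|^2_{\lambda^\sigma}\le\delta T/14400\big\}.$$

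Fix $g$, and call a proper prefix $w$ of $\sigma$ a *hit* if $|g-f_\sigma|<\gamma(w)/60$ at $x(w)$. Each other prefix contributes at least $\delta/3600$ to the squared norm. Hence $g\in V_\sigma$ requires at least $3T/4$ hits.

By condition 3 of definition 2, there is a bit $e(w)$, depending only on $g$ and $w$, such that a hit at $w$ forces $\sigma$ to continue with $e(w)$. For uniform $\sigma$, the number of prefixes $w$ followed by $e(w)$ is binomial with parameters $T$ and $1/2$. Hoeffding's inequality and integration over $g$ give

$$\mathbf E_\sigma\,\mu(V_\sigma)\le e^{-T/8}.$$

By Markov's inequality we can now fix one $\sigma$ such that

$$\mu(V_\sigma)\le4e^{-T/8},\qquad\max_ir_\mu(v,\lambda^{\sigma,i})\le4H^{-8},\qquad r_\mu(f_\sigma,\lambda^\sigma)\le4\varepsilon T.\tag{6.7}$$

*Step 2: there is much prior mass near $v$.* The sets

$$U_i=\{g:\|g-v\|^2_{\lambda^{\sigma,i}}\le\eta\}$$

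decrease with $i$. By lemma 3 and (6.7), in the experiment $(v,\lambda^{\sigma,i})$,

$$\frac1\eta\,\mathbf E\big\langle\|g-v\|^2_{\lambda^{\sigma,i}}\big\rangle\le\frac{6B\,H^{-5/2}}\eta\le q,\qquad\text{where }q=6\cdot10^5B^3H^{-3/2}.$$

Since $H\ge CB^6$, we may assume $33Hq\le1/2$.

For $i=0$ the sample is empty with probability $1/e$, and then $\rho=\mu$. Therefore $\mu(U_0^c)\le eq$.

Now let $0\le i<L$. Since $\lambda^{\sigma,i+1}\le2\lambda^{\sigma,i}$, we have $\mathbf E\rho(U_{i+1}^c)\le2q$ in the experiment $(v,\lambda^{\sigma,i})$. So there is a sample for which $\rho(U_{i+1}^c)\le6q\le1/2$ and the conclusion of lemma 4 holds.

For $g\in U_i$ we have $|g-v|\le\sqrt{\eta T}\le1/6$ on the support of $\lambda^{\sigma,i}$. For this sample, therefore,

$$\beta\,|\Lambda(g)-\Lambda(v)|\le\sqrt{18B\kappa}+162\kappa\le\tfrac12\qquad(g\in U_i).$$

The density $d\rho/d\mu$ thus varies by a factor at most $e$ on $U_i$, and

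$$\mu(U_i\setminus U_{i+1})\le\frac{\mu(U_i\setminus U_{i+1})}{\mu(U_{i+1})}\le e\,\frac{\rho(U_{i+1}^c)}{\rho(U_{i+1})}\le33q .$$

The left side does not depend on the sample. Summing over $i$ gives

$$\mu(U_L)\ge1-33(L+1)q\ge\tfrac12.\tag{6.8}$$

*Step 3: the labels cannot make up the difference.* Consider the experiment $(f_\sigma,\lambda^\sigma)$. Lemma 3 and (6.7) give

$$\mathbf E\rho(V_\sigma^c)\le\frac{6B\sqrt\varepsilon\,T/\beta}{\delta T/14400}=\frac{86400\,B\sqrt\varepsilon}\kappa\le\frac16 .$$

So there is a sample for which $\rho(V_\sigma)\ge1/2$ and the conclusion of lemma 4 holds. For $g\in V_\sigma$,

$$\beta\big(\Lambda(g)-\Lambda(f_\sigma)\big)\le\beta T\sqrt{18\delta}\le T\sqrt{18B\kappa}\le T/32 .$$

For $g\in U_L$ and any proper prefix $w$ of $\sigma$, condition 2 of definition 2 gives

$$|g-f_\sigma|\big(x(w)\big)\le\gamma(w)\Big(\frac18+\sqrt{\eta/\delta}\Big)\le\frac{\gamma(w)}6,$$

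because $\eta/\delta\le1/T$. In particular $\lambda^\sigma_x\,(g-f_\sigma)^2(x)\le\delta$ for every $x$, so that

$$\beta\big(\Lambda(g)-\Lambda(f_\sigma)\big)\ge-T\big(\sqrt{18B\kappa}+162\kappa\big)\ge-T/32 .$$

Together with (6.7) and (6.8), these bounds yield

$$\frac12\le\rho(V_\sigma)\le e^{T/16}\,\frac{\mu(V_\sigma)}{\mu(U_L)}\le8e^{-T/16},$$

which is false for $T\ge50$. □

### 6.3. Samples of fixed size

Most observations will be placed at the point $*$. Their number reveals how many fell elsewhere, and a prior depending on $N$ might exploit this. The next lemma shows that it cannot.

Let $a=1/(40B)$. By (3.3), $N^a\ge(H/\gamma)^{14}$, so $N^a$ exceeds $T$, $1/\beta$ and any fixed multiple of $B$.

Let $\lambda$ be an intensity on $\mathcal X'\setminus\{*\}$ with total mass $S\le N^a$. Let $Q$ give mass $\lambda_x/N$ to each $x\ne*$ and the remaining mass to $*$. The *padded experiment* consists of the Poisson experiment $(f,\lambda)$ together with exactly $N$ independent labels at $*$.

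**Lemma 6.** *Suppose that $f(*)=1/2$, and that $N\,\mathbf E\|\hat p-f\|_Q^2\le R\le T$ for the sample of size $N$. Then in the padded experiment, with the same prior,*

$$\mathbf E\|\hat p-f\|_\lambda^2\le R+1 .$$

*Proof.* In the sample of size $N$, let $n$ be the number of observations at $*$. Take their labels to be the first $n$ of $N$ fair bits $Y_1,\dots,Y_N$, independent of all the other data. Put $s=N^{3a}$, and let $E$ be the event $N-n+1\le s$. Then $\mathbf P(E^c)\le2N^{-2a}$, and $n\ge N/2$ on $E$.

On $E$, let $\rho^-$, $\rho$ and $\rho^+$ be the posteriors that use all the observations outside $*$, together with the first $n-1$, $n$ and $N$ bits respectively. Let $z=g(*)-1/2$.

We first show that $z$ is small under $\rho^-$. Let $\hat p_0$ and $\hat p_1$ be the values of $\hat p(*)$ when $Y_n=0$ and $Y_n=1$. By lemma 2 they bracket the mean of $g(*)$ under $\rho^-$, and $\hat p_1-\hat p_0\ge(\beta/B)\mathbf{Var}_{\rho^-}z$.

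Condition on the observations outside $*$. The estimator is symmetric in $Y_1,\dots,Y_n$, so, with $\bar Y$ the mean of these bits,

$$\mathbf E(\hat p_1-\hat p_0)=4\,\mathbf E\big[(\bar Y-\tfrac12)(\hat p(*)-\tfrac12)\big]\le n^{-1/2}.$$

The squared mean of $z$ under $\rho^-$ is at most $(\hat p_0-\frac12)^2+(\hat p_1-\frac12)^2$. Since $Q(*)\ge1/2$, the expectation of this quantity on $E$ is at most $4R/N$. Therefore

$$\mathbf E\Big[\mathbf 1_E\int z^2\,d\rho^-\Big]\le\frac{4R}N+\frac{2B}{\beta\sqrt N}\le N^{-2/5}.\tag{6.9}$$

Each of $\rho$ and $\rho^+$ is obtained by tilting $\rho^-$ with a product

$$W=\prod_{j=1}^{k}(1\pm2z)^\beta,\qquad k\le s,$$

whose signs are fair and independent of $\rho^-$. The total variation distance from $\rho^-$ to the tilted measure is at most $\int|W-1|\,d\rho^-$.

If $\bar y$ is the proportion of plus signs, then $\sup_zW=\exp\big(\beta k\,\mathrm{kl}(\bar y,\frac12)\big)$. By Chernoff's bound this is at most $s^B$, except with probability at most $2/s$. Outside that exceptional event,

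$$|W-1|\le8B\,s^{B+1}|z|\qquad\text{for all }z.$$

Indeed, if $4Bk|z|\le1$ then $|\log W|\le4Bk|z|$, and otherwise $|W-1|\le s^B\le4Bk|z|s^B$.

Now $3a(B+1)-1/5\le-2a$. Hence (6.9) shows that the expected total variation distance between $\rho$ and $\rho^+$ is at most

$$2N^{-2a}+4/s+16B\,s^{B+1}N^{-1/5}\le22B\,N^{-2a}.$$

The data used by $\rho^+$ differ in law from the padded experiment only in that the number of observations outside $*$ is binomial rather than Poisson. The total variation distance between these laws is at most $S^2/N\le N^{-2a}$. So the mean squared error at each point changes by at most $45BN^{-2a}$ in all. Multiplying by $S\le N^a$ gives a change of at most $1$. □

### 6.4. Choice of a tree

Fix a prior $\Pi$. Let $R$ be the supremum of $N\,\mathbf E\|\hat p-f\|_Q^2$ over the designs on $\mathcal X'$ and the functions of the forest. Suppose that

$$R+1\le\varepsilon T/3.\tag{6.10}$$

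Draw pairs $(\sigma_m,i_m)$, $1\le m\le M$, independently and uniformly from $\{0,1\}^T\times\{0,\dots,L\}$. Put the intensity $\lambda^{\sigma_m,i_m}$ on $A_m$. The total intensity is at most $MTH/\gamma^2\le(H/\gamma)^{14}\le N^a$. Thus lemma 6 applies to every outcome of the draw and to every function of the forest.

Under $f=v$, the expected losses on the $M$ sets in the padded experiment add up to at most $R+1$. Choose $m$ whose expected loss, averaged over the draw, is at most $(R+1)/M$.

Let $\omega$ consist of the pairs and the data of the other trees, together with the $N$ labels at $*$. The law of $\omega$ does not depend on $(\sigma_m,i_m)$, and it is the same under $v$ and under every $f_{m,\sigma}$. Let $\mu_\omega$ be the marginal on $A_m$ of the Gibbs posterior computed from the data in $\omega$. Given $\omega$, the estimator on $A_m$ is the Gibbs estimator of a Poisson experiment with prior $\mu_\omega$. The choice of $m$ therefore gives

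$$\mathbf E_\omega\mathbf E_\sigma\sum_{i=0}^Lr_{\mu_\omega}(v,\lambda^{\sigma,i})\le\frac{(L+1)(R+1)}M\le H^{-9}.$$

Lemma 6, applied with $(\sigma_m,i_m)=(\sigma,L)$ and $f=f_{m,\sigma}$, also gives

$$\mathbf E_\omega\mathbf E_\sigma\,r_{\mu_\omega}(f_{m,\sigma},\lambda^\sigma)\le R+1\le\varepsilon T/3 .$$

By Markov's inequality, some $\mu_\omega$ satisfies both inequalities in (6.6). This contradicts lemma 5, so (6.10) is false.

Since $\varepsilon=10^{-22}B^{-4}$ and $T\ge CB^6$, we conclude that $R\ge\varepsilon T/6$. This proves theorem 1. □

## 7. Conclusion

For the classes of sections 5.1 and 5.2, a Bayes rule whose prior ignores the covariates has, at best, a worst-case risk of the same order as the redundancy of a twice-universal code. The faster rate of inference requires a change in the procedure. Letting the prior depend on the design, which is the idea of [16], is one such change. Tempering within the range (5.5) is not sufficient.

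Cooling the posterior to $\beta=\log N$ is another. In these well-specified examples its worst-case risk is smaller, by an unbounded factor, than that of every covariate-free Bayes rule. This may be compared with the empirical advantage of cold posteriors reported in [17]. Our upper and lower bounds depend on $\beta$ through different powers, and the exact risk between $\beta=1$ and $\beta=\log N$ remains open.
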